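\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Qb}{\mathbb Q}
\newcommand{\Eb}{\mathbb E}
\newcommand{\sP}{\mathsf P}
\newcommand{\sQ}{\mathsf Q}
\newcommand{\sS}{\mathsf S}
\newcommand{\sG}{\mathsf G}
\newcommand{\ER}{Erd\H{o}s--R\'enyi}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{conj}[thm]{Conjecture}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\title{The information threshold and a sharp reduction for detecting correlated stochastic block models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two graphs are subsampled with probability $s$ from a sparse stochastic block model with $k$ symmetric communities, average degree $\lambda$ and divergence parameter $\epsilon$, and their vertex correspondence is hidden. Chen, Ding, Gong and Li showed that the low-degree threshold for telling this pair from two independent \ER{} graphs is $\min\{\sqrt\alpha,\frac1{\lambda\epsilon^2}\}$, where $\alpha$ is Otter's constant. They left the information threshold open.

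We prove that for $s<\min\{\sqrt\alpha,\lambda^{-1/2}\}$ the pair is no easier to detect than a single graph. Any test for the pair can be converted, with overhead $\exp(n^{1-\Omega(1)})$, into a test for one block model of average degree $\lambda s$, at the price of an arbitrarily small increase in $\epsilon$. This has two consequences. First, for every $k$ the information threshold is $\min\{\sqrt\alpha,\lambda^{-1/2},d_*/\lambda\}$, where $d_*$ is the weak recovery threshold of one block model. Second, if $\lambda\le1/\alpha$ or $\lambda\ge\epsilon^{-4}$, then the conjectured hardness of one block model below the Kesten--Stigum threshold makes the low-degree threshold a barrier for \emph{all} algorithms with running time $\exp(n^{1-\Omega(1)})$.
\end{abstract}

\tableofcontents

\section{Introduction}

The parameters $k\ge2$, $\lambda>0$ and $\epsilon,s\in(0,1)$ are fixed throughout, and $n\to\infty$. For $x,y\in[k]$ put $\omega(x,y)=k\mathbf 1_{\{x=y\}}-1$. For $\sigma\in[k]^n$ and a pair $e=\{u,v\}$ put $\omega_e(\sigma)=\omega(\sigma_u,\sigma_v)$.

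\begin{defn}[Stochastic block model]
Choose $\sigma\in[k]^n$ uniformly, and then include each pair $e$ as an edge independently with probability $\frac dn(1+\epsilon\omega_e(\sigma))$. The law of this graph is denoted by $\mathcal S(n,\frac dn;k,\epsilon)$. For $\epsilon=0$ it is the \ER{} law $\mathcal G(n,\frac dn)$.
\end{defn}

\begin{defn}[Correlated stochastic block models]
Let $G\sim\mathcal S(n,\frac\lambda n;k,\epsilon)$. Form two subgraphs of $G$ independently, each by keeping every edge with probability $s$. Call the first one $A$, and let $B$ be the image of the second under a uniform permutation of $[n]$. The law of $(A,B)$ is denoted by $\Pb_n$.
\end{defn}

We compare $\Pb_n$ with three laws:
\[
\Qb_n=\mathcal G(n,\tfrac{\lambda s}n)^{\otimes2},\qquad
\widetilde\Qb_n=\mathcal S(n,\tfrac{\lambda s}n;k,\epsilon)^{\otimes2},\qquad
\Pb^0_n=\text{the law $\Pb_n$ with }\epsilon=0 .
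\]
A test \emph{strongly distinguishes} two sequences of laws if both of its error probabilities tend to $0$. We say that $\Pb_n$ is \emph{contiguous} to $\Qb_n$ if $\Qb_n(\mathcal A_n)\to0$ implies $\Pb_n(\mathcal A_n)\to0$.

Let $\alpha\approx0.338$ be Otter's constant. Chen, Ding, Gong and Li \cite[Theorem~1.3]{CDGL24} proved that $\Pb_n$ and $\Qb_n$ can be strongly distinguished in polynomial time when $s>\min\{\sqrt\alpha,\frac1{\lambda\epsilon^2}\}$, and they gave a low-degree lower bound below this value. Two questions remain. What is the threshold when computation is unlimited \cite[Remark~1.4]{CDGL24}? And does the lower bound extend from polynomials to arbitrary algorithms? One reduction answers the first question and, for a large range of parameters, reduces the second to the standard conjecture for a single graph.

Let $d_*=d_*(k,\epsilon)\le\epsilon^{-2}$ be the critical average degree for weak recovery of the communities from one graph. We only use the following two properties, due to Mossel, Sly and Sohn \cite[Theorem~1.1]{MSS24}.
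\begin{itemize}
\item[(D1)] If $d<d_*$, then $\mathcal S(n,\frac dn;k,\epsilon)$ and $\mathcal G(n,\frac dn)$ are mutually contiguous.
\item[(D2)] If $d>d_*$, then along a subsequence some test distinguishes them with both error probabilities $e^{-\Omega(n)}$.
\end{itemize}

\begin{thm}[Information threshold]\label{thm-IT}
Let $s_*=\min\big\{\sqrt\alpha,\ \frac1{\sqrt\lambda},\ \frac{d_*(k,\epsilon)}{\lambda}\big\}$.
\begin{enumerate}
\item[(1)] If $s<s_*$, then $\Pb_n$ is contiguous to $\Qb_n$ and to $\widetilde\Qb_n$. In particular $\limsup_n\operatorname{TV}(\Pb_n,\Qb_n)<1$.
\item[(2)] If $s>s_*$, then $\limsup_n\operatorname{TV}(\Pb_n,\Qb_n)=1$. This is a limit if $s>\min\{\sqrt\alpha,\frac1{\sqrt\lambda},\frac1{\lambda\epsilon^2}\}$.
\end{enumerate}
\end{thm}

The computational result assumes the subexponential-time form of the Kesten--Stigum conjecture. This conjecture goes back to \cite{DKMZ11} and is supported by the low-degree bounds of \cite{HS17,BBKMW21}.

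\begin{conj}\label{conj-KS}
If $d\epsilon^2<1$ and $\gamma<1$, then no randomized algorithm with running time $\exp(n^\gamma)$ strongly distinguishes $\mathcal S(n,\frac dn;k,\epsilon)$ from $\mathcal G(n,\frac dn)$.
\end{conj}

\begin{thm}[Computational transition for all algorithms]\label{thm-comp}
Assume Conjecture~\ref{conj-KS}.
\begin{enumerate}
\item[(1)] If $s<\min\{\sqrt\alpha,\frac1{\sqrt\lambda},\frac1{\lambda\epsilon^2}\}$ and $\gamma<1$, then no randomized algorithm with running time $\exp(n^\gamma)$ strongly distinguishes $\Pb_n$ from $\Qb_n$, or $\Pb_n$ from $\widetilde\Qb_n$.
\item[(2)] Suppose that $\lambda\le1/\alpha$ or $\lambda\ge\epsilon^{-4}$; this holds for every $\lambda$ if $\epsilon\ge\alpha^{1/4}\approx0.763$. Then the time needed to strongly distinguish $\Pb_n$ from $\Qb_n$ is polynomial for $s>\min\{\sqrt\alpha,\frac1{\lambda\epsilon^2}\}$, and for $s$ below this value it is not $\exp(n^\gamma)$ for any $\gamma<1$.
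\end{enumerate}
\end{thm}

\begin{remark}
A sufficient condition of the form $s>s_*$ was suggested in \cite[Remark~1.4]{CDGL24}, and the main content of Theorem~\ref{thm-IT} is the converse. The subsequence in Item (2) comes only from (D2). For $k=2$ one has $d_*=\epsilon^{-2}$ \cite{MNS15}. The same holds for $k=3,4$, at large degree by \cite{MSS23} and at all degrees by the recent preprints \cite{OAI26a,OAI26b}. For large $k$ one has $d_*<\epsilon^{-2}$ \cite{BMNN16,AS18}. Our proof needs no formula for $d_*$.
\end{remark}

\begin{remark}\label{rmk-otter}
Theorem~\ref{thm-comp} gives problems in which Otter's constant is the threshold for all efficient algorithms but is not the information threshold. For example, let $\lambda=2.9$ and $\epsilon=0.7$, and let $k$ be large. Then $s_*\le0.5$ by Remark~\ref{rmk-large-k}, while under Conjecture~\ref{conj-KS} the computational threshold is $\sqrt\alpha\approx0.582$.
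\end{remark}

\begin{remark}
Theorem~\ref{thm-comp} does not cover $\lambda^{-1/2}\le s<\min\{\sqrt\alpha,\frac1{\lambda\epsilon^2}\}$. No black-box reduction to one graph can hold in general once $s>\min\{\sqrt\alpha,\lambda^{-1/2}\}$, because the pair is then detectable even if $\lambda s<d_*$.
\end{remark}

\subsection{Backgrounds and related works}

\textbf{Community detection.} The predictions of \cite{DKMZ11} include an efficient algorithm for $d\epsilon^2>1$, established for all $k$ in \cite{AS18}, and a hard phase $d_*<d<\epsilon^{-2}$. For $k\ge3$ the second moment of the likelihood ratio explodes strictly before $d_*$. Contiguity up to $d_*$ was obtained in \cite{MSS24} by truncating on the overlap of posterior samples.

\textbf{Correlated random graphs.} Correlation between \ER{} graphs can be detected by counting trees when $s>\sqrt\alpha$ \cite{MWXY24}, and by searching for a dense common subgraph when $\lambda s^2>1$ \cite{DD23}. Feng \cite{Feng25}, sharpening \cite{WXY23}, showed that strong detection is impossible below both thresholds. This is the case $\epsilon=0$ of our problem and the closest predecessor of Theorem~\ref{thm-IT}. Low-degree hardness below $\sqrt\alpha$ is due to \cite{DDL23}.

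\textbf{Correlated stochastic block models.} At logarithmic degree a second graph helps with exact community recovery \cite{RS21,GRS22}. At constant degree, Li \cite{Li25} combined \cite{CDGL24} with a strengthened low-degree conjecture to obtain hardness of testing against $\widetilde\Qb_n$. For two communities above the Kesten--Stigum threshold, that problem can be solved efficiently below $\sqrt\alpha$ \cite{CDGL25}.

\textbf{Reductions and amplification.} Many average-case reductions between statistical problems are known; see \cite{BB20}. We are not aware of an earlier one for correlated block models. Self-reductions that amplify tests for planted clique appear in \cite{HS24,NR25}. The nearest to our method is that of Nagda and Raghavendra \cite{NR25}, who subtract the constant-degree part of a test and then apply a noise operator.

\subsection{Our contributions}

\noindent(i) We reveal which edges are common to the two graphs. When $\lambda s^2<1$ they form small trees, and isomorphic trees can be exchanged without changing the observation, as noted in \cite{GML21}. The labels of the two graphs are therefore tied only through a \emph{census} of colored trees, which has $\exp(n^{1-\Omega(1)})$ possible values. An algorithm holding one graph can simulate the other by guessing the census. The difficulty is that the given test has false alarm probability only $o(1)$, so the wrong guesses drown out the right one.

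\medskip
\noindent(ii) We prove a low-degree bound for the problem with revealed common edges. It holds up to degree $n^\gamma$ for any $\gamma<1$, and up to the exact Kesten--Stigum threshold.

\medskip
\noindent(iii) We use this bound to build a test whose false alarm probability is small enough to pay for the guess. Subtracting the low-degree part as in \cite{NR25} does not suffice at our degrees, because the natural bound on the remainder is far too large. We take high-order finite differences in the noise parameter instead, and show by a discrete analytic continuation that one of them must be large.

\subsection{Notations}

Graphs on $[n]$ are identified with their edge sets. For a component $H$ of a graph, $|H|$ is its number of vertices. Isolated vertices count as tree components. We write
\[
d=\lambda s,\qquad c=\lambda s^2,\qquad b=d-c .
\]
We fix vectors $y(1),\dots,y(k)\in\mathbb R^{k-1}$ with $\langle y(x),y(x')\rangle=\omega(x,x')$. For uniform $x$, the vector $y(x)$ is centered and has identity covariance. The integral of $h$ against a measure $\sP$ is written $\sP[h]$. The letter $C$ denotes constants that depend only on the fixed parameters and may change from line to line. All estimates are for large $n$.

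\subsection{Organization of this paper}

Section~\ref{sec-framework} states the reduction and deduces the two theorems from it. Section~\ref{sec-upper} gives the test for $\lambda s^2>1$. Section~\ref{sec-reduction} proves the reduction. The appendices contain the proofs of auxiliary lemmas.

\section{The reduction framework}\label{sec-framework}

A test is a randomized procedure that accepts or rejects its input, and we identify it with its acceptance probability. A call to the given test $f$ counts as one step, and $f$ need not be efficient. We let algorithms toss coins with real biases; rounding to polynomially many bits does not affect any estimate below.

\begin{thm}\label{thm-reduction}
Suppose that $\lambda s^2<1$ and $\epsilon^2\lambda s<1$. Let $\mathbb M_n=\Pb_n^0$; if $s\le\sqrt\alpha$, one may also take $\mathbb M_n=\Qb_n$ or $\mathbb M_n=\widetilde\Qb_n$. There is $\gamma=\gamma(k,\lambda s^2)<1$ such that for all $\epsilon'\in(\epsilon,1)$ and $a>0$ there are $\vartheta\in(0,1)$ and an algorithm with the following properties.
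\begin{enumerate}
\item[(1)] On a graph with $N$ vertices it runs in time $\exp(N^\gamma)$, making calls to a test $f$ for pairs of graphs on $n=\lfloor\vartheta N\rfloor$ vertices.
\item[(2)] If $\Pb_n[f]\ge a$ and $\mathbb M_n[f]\to0$ along some sequence $N\to\infty$, then along this sequence the algorithm strongly distinguishes $\mathcal S(N,\frac{\lambda s}N;k,\epsilon')$ from $\mathcal G(N,\frac{\lambda s}N)$.
\end{enumerate}
\end{thm}

Every $n$ has the form $\lfloor\vartheta N\rfloor$. The next lemma, proved in Appendix~\ref{app-2}, shows that passing from $\epsilon$ to $\epsilon'$ costs nothing.

\begin{lemma}\label{lem-open}
If $d<d_*(k,\epsilon)$, then $d<d_*(k,\epsilon')$ for some $\epsilon'\in(\epsilon,1)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm-IT}]
Let $s<s_*$ and take $\epsilon'$ from Lemma~\ref{lem-open}. If contiguity fails, then along a subsequence there are events with $\Pb_n(\mathcal A_n)\ge a>0$ whose probability under $\Qb_n$ (or $\widetilde\Qb_n$) tends to $0$. Theorem~\ref{thm-reduction} with $f=\mathbf 1_{\mathcal A_n}$ then contradicts (D1) at $(d,\epsilon')$.

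For Item (2), use \cite[Theorem~1.3]{CDGL24} if $s>\min\{\sqrt\alpha,\frac1{\lambda\epsilon^2}\}$, and Proposition~\ref{prop-dense} if $\lambda s^2>1$. If $\lambda s>d_*$, apply (D2) to the graph $A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-comp}]
Choose $\epsilon'\in(\epsilon,1)$ with $d\epsilon'^2<1$. By Theorem~\ref{thm-reduction}, a strong test with running time $\exp(n^{\gamma'})$, $\gamma'<1$, gives a strong test for one graph with running time $\exp(N^\gamma+N^{\gamma'})$. This contradicts Conjecture~\ref{conj-KS} and proves Item (1). The condition in Item (2) says that $\min\{\sqrt\alpha,\frac1{\lambda\epsilon^2}\}\le\lambda^{-1/2}$, so Item (2) follows from Item (1) and the algorithm of \cite{CDGL24}.
\end{proof}

\section{Correlation detection via dense common subgraphs}\label{sec-upper}

The test in this section follows Ding and Du \cite{DD23}.

\begin{proposition}\label{prop-dense}
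If $c=\lambda s^2>1$, then $\operatorname{TV}(\Pb_n,\Qb_n)\to1$.
\end{proposition}

\begin{proof}
Under $\Pb_n$ the edges kept in both subgraphs form a graph with law $\mathcal S(n,\frac cn;k,\epsilon)$. Let $\rho>0$ solve $1-\rho=e^{-c\rho}$. By \cite[Theorems~3.1 and~3.5]{BJR07}, with high probability the largest component has $(\rho+o(1))n$ vertices and $(c\rho(1-\frac\rho2)+o(1))n$ edges. Since
\[
c=\sum_{i\ge0}\frac{\rho^i}{i+1}>\sum_{i\ge0}\Big(\frac\rho2\Big)^i=\frac1{1-\rho/2},
\]
we can fix $\rho<\rho_1<\rho_2<c\rho(1-\frac\rho2)$. Put $m=\lceil\rho_2n\rceil$, and accept if some graph with $m$ edges and at most $\rho_1n$ vertices embeds in both $A$ and $B$. This happens with high probability under $\Pb_n$. Under $\Qb_n$, a union bound over vertex sets, injections and edge sets bounds its probability by
\[
2^n\,n^{\rho_1n}\binom{n^2}{m}\Big(\frac dn\Big)^{2m}\le C^n\,n^{(\rho_1-\rho_2)n}=o(1).\qedhere
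\]
\end{proof}

\begin{remark}\label{rmk-large-k}
The same count shows that $d_*(k,\epsilon)\le d$ if $d\epsilon>1$ and $k$ is large. Each community contains an \ER{} graph of average degree $d\epsilon+o(1)$. Hence there are $k$ disjoint sets, each of size at most $2n/k$ and of total size at most $\rho_1n$, with $\lceil\rho_2n\rceil$ edges inside them. Here $\rho_1<\rho_2$ do not depend on $k$. In $\mathcal G(n,\frac dn)$ such sets exist with probability at most $C^nk^{(\rho_1-\rho_2)n}$, where $C$ does not depend on $k$.
\end{remark}

\section{Reduction to a single graph}\label{sec-reduction}

This section proves Theorem~\ref{thm-reduction}. Put $w=(1-c\epsilon^2)^{-1}$. The assumption $d\epsilon^2<1$ is equivalent to $bw\epsilon^2<1$. We may therefore fix constants with
\begin{equation}\label{eq-constants}
\epsilon<\epsilon_1<\epsilon',\qquad \zeta>0,\qquad (1+3\zeta)^3\,bw\epsilon_1^2<1,\qquad \epsilon_1/\epsilon'<\vartheta<1 .
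\end{equation}
Until the last two paragraphs of Section~\ref{sec-finish} we assume that $\Pb_n[f]\ge a$ and $\Pb^0_n[f]\to0$.

\subsection{Truncation on admissible intersection graphs}

Let $p_1=\mathcal S(n,\frac cn;k,\epsilon)$ and $p_0=\mathcal G(n,\frac cn)$. Let $\nu_I$ be the conditional law of the labeling under $p_1$, given that the graph is $I$. For $t\in[0,1)$, let $\sG_I(\sigma,t)$ be the law of the graph that contains each pair $e\notin I$ independently with probability $\frac bn(1+t\omega_e(\sigma))$. For $t=0$ we write $\sG_I$. We work with triples $(I,X,Y)$, where $I$ holds the common edges and $X,Y$ hold the remaining edges of the two graphs. Define
\[
\bar f(I,X,Y)=\Eb_\pi\, f\big(I\cup X,\pi(I\cup Y)\big),
\]
where $\pi$ is a uniform permutation. Let $\sQ$ be the law under which $I\sim p_0$ and, given $I$, the graphs $X,Y$ are independent with law $\sG_I$.

Suppose instead that $I\sim p_1$, $\sigma\sim\nu_I$, and $X,Y$ are conditionally independent with law $\sG_I(\sigma,\epsilon)$. Given $\sigma$, a pair lies in both, only the first, or only the second of $I\cup X$ and $I\cup Y$ with probabilities of order $1/n$. These agree with the probabilities in the definition of $\Pb_n$ up to $O(n^{-2})$. The squared Hellinger distance is thus $O(n^{-3})$ per pair and $O(1/n)$ in total. So $\bar f$ has mean at least $a-o(1)$ under this law. In the same way,
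\begin{equation}\label{eq-null-small}
\sQ[\bar f]=\Pb_n^0[f]+o(1)=o(1).
\end{equation}

\begin{defn}
Given constants $\xi,M>0$, a graph $I$ is \emph{admissible} if:
\begin{enumerate}
\item[(A1)] at most $M$ vertices lie in components that are not trees;
\item[(A2)] $\sum_He^{\xi|H|}\le Mn$, where $H$ runs over the components of $I$;
\item[(A3)] $\sum_{u,v}\epsilon^{2\operatorname{dist}_I(u,v)}\le(1+\zeta)wn$, where $(u,v)$ runs over ordered pairs in a common component, including $u=v$.
\end{enumerate}
\end{defn}

By (A2), all components have size $O(\log n)$ and $\sum_H|H|^2=O(n)$. Let $\mu_I$ be the probability measure
\[
\mu_I(\sigma)=k^{-n}\prod_{e}(1+\epsilon\omega_e(\sigma)),
\]
where the product runs over the edges of the tree components of $I$. Under $\mu_I$ the components are labeled independently. The lemmas of this subsection are proved in Appendix~\ref{app-4}.

\begin{lemma}\label{lem-admissible}
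For some $\xi=\xi(c)>0$, the graph $I\sim p_1$ is admissible with probability at least $1-O(1/M)-o(1)$.
\end{lemma}

We fix this $\xi$, and fix $M$ so that the probability is at least $1-a/4$.

\begin{lemma}\label{lem-posterior}
For admissible $I$ we have $C^{-1}\le p_1(I)/p_0(I)\le C$ and $\nu_I\le C\mu_I$. Moreover, there is a polynomial-time procedure that succeeds with probability at least $1/2$ and, conditionally on success, returns a sample from $\nu_I$.
\end{lemma}

For each tree component of $I$, fix an isomorphism onto a representative $T$ of its isomorphism class. The \emph{census} of a labeling records, for each $T$ and each coloring in $[k]^{V(T)}$, how many components of type $T$ carry that coloring. It also records the labels in the components that are not trees. Two labelings with the same census differ by an automorphism of $I$. In particular, both $\nu_I$ and $\mu_I$ are uniform conditionally on the census.

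\begin{lemma}\label{lem-census}
There is $\gamma_0=\gamma_0(k,c)<1$ such that every admissible $I$ has at most $\exp(n^{\gamma_0})$ possible censuses.
\end{lemma}

We fix $\gamma_0<\gamma_1<\gamma<1$. Now draw $\sigma\sim\nu_I$, and draw $\tau$ uniformly among the labelings with the same census as $\sigma$. Outside a small set of vertices, these two labelings are independent up to a bounded density.

\begin{lemma}\label{lem-typical}
For every admissible $I$ there is a set of \emph{typical} censuses, of $\nu_I$-probability at least $1-a/4$, and a partition $[n]=V_1\cup V_2$ into unions of components, with the following properties. Let $\hat\nu_I$ be the law of $(\sigma,\tau)$ restricted to typical censuses, without renormalization. Then:
\begin{enumerate}
\item[(1)] $\sum_{H\subset V_2}|H|^2\le\zeta^2n$;
\item[(2)] both marginals of $\hat\nu_I$ are at most $C\mu_I$;
\item[(3)] the law of $(\sigma_{V_1},\tau_{V_1})$ under $\hat\nu_I$ is at most $C$ times its law under $\mu_I\otimes\mu_I$.
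\end{enumerate}
\end{lemma}

Define a sub-probability measure $\sP_t$ on triples by
\[
\sP_t(I,X,Y)=p_1(I)\,\mathbf 1_{\{I\text{ admissible}\}}\int \sG_I(\sigma,t)(X)\;\sG_I(\tau,t)(Y)\,d\hat\nu_I(\sigma,\tau).
\]
Applying an automorphism of $I$ to $Y$ does not change $\bar f(I,X,Y)$. So generating $Y$ from $\tau$ instead of $\sigma$ does not change the mean of $\bar f$. The two truncations remove mass at most $a/2$, and therefore
\begin{equation}\label{eq-planted-large}
\sP_\epsilon[\bar f]\ge a/3 .
\end{equation}

\subsection{Bounds on low-degree coefficients}

Let $D=\lfloor n^\gamma\rfloor$, and let $\|\cdot\|_{\sQ}$ be the norm of $L^2(\sQ)$.

\begin{proposition}\label{prop-low-degree}
We have $\sP_t[\bar f]=\sum_{i\ge0}F_it^i$, where
\[
|F_i|\le C\|\bar f\|_{\sQ}\,\epsilon_1^{-i}\quad\text{for }i\le D,\qquad\text{and}\qquad |F_i|\le C^{i+1}\quad\text{for all }i .
\]
\end{proposition}

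We need the following moment bound, proved in Appendix~\ref{app-4}.

\begin{lemma}\label{lem-moment}
Let $Z$ be a sum of independent centered random vectors in a fixed dimension, each of norm $O(\log n)$. Suppose that $\operatorname{Cov}(Z)\preceq vn\cdot\mathrm{Id}$ for a constant $v>0$. Then $\Eb\|Z\|^{2i}\le C\,i!\,(2(1+\zeta)vn)^i$ for $1\le i\le D$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop-low-degree}]
Let $\chi_e(X)$ and $\chi_e(Y)$, $e\notin I$, be the edge indicators, centered and normalized under $\sG_I$. Their products form an orthonormal basis for $\sQ(\cdot\mid I)$. Put $q=b/(n-b)$. For admissible $I$,
\[
\frac{d\sP_t}{d\sQ}=\frac{p_1(I)}{p_0(I)}\int\prod_{e\notin I}\big(1+t\sqrt q\,\omega_e(\sigma)\chi_e(X)\big)\big(1+t\sqrt q\,\omega_e(\tau)\chi_e(Y)\big)\,d\hat\nu_I .
\]
Let $L_i$ be the coefficient of $t^i$, with $L_i=0$ if $I$ is not admissible. Then $F_i=\sQ[\bar fL_i]$, so it suffices to bound $\|L_i\|_{\sQ}$. The case $i=0$ follows from Lemma~\ref{lem-posterior}, so let $i\ge1$.

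For $V\subset[n]$ put $R_V(\sigma,\sigma')=\sum_{u\in V}y(\sigma_u)\otimes y(\sigma'_u)$. For two pairs $(\sigma,\tau)$ and $(\sigma',\tau')$ put $\mathbf R=(R_{[n]}(\sigma,\sigma'),R_{[n]}(\tau,\tau'))$, so that
\[
\|\mathbf R\|^2=\sum_{u,v\in[n]}\omega(\sigma_u,\sigma_v)\omega(\sigma'_u,\sigma'_v)+\sum_{u,v\in[n]}\omega(\tau_u,\tau_v)\omega(\tau'_u,\tau'_v).
\]
By Parseval's identity and Lemma~\ref{lem-posterior},
\begin{equation}\label{eq-parseval}
\begin{aligned}
\sQ[L_i^2\mid I]&\le Cq^i\sum_{|S|+|S'|=i}\Big(\int\prod_{e\in S}\omega_e(\sigma)\prod_{e\in S'}\omega_e(\tau)\,d\hat\nu_I\Big)^2\\
&\le\frac{Cq^i}{2^i\,i!}\int\|\mathbf R\|^{2i}\,d\hat\nu_I^{\otimes2},
\end{aligned}
\end{equation}
where $S,S'$ are sets of pairs outside $I$. The second inequality is the comparison used in \cite{BBKMW21}: every monomial in the expansion of $\|\mathbf R\|^{2i}$ integrates to a square, and each $(S,S')$ occurs $2^ii!$ times.

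Let $V$ be a union of components, and let $\sigma,\sigma'$ be independent with law $\mu_I$. Then $R_V(\sigma,\sigma')$ is a sum of independent centered vectors, one for each component $H\subset V$, of norm at most $k|H|$. For $u,v$ in one tree component we have $\Eb[y(\sigma_u)y(\sigma_v)^{\top}]=\epsilon^{\operatorname{dist}_I(u,v)}\mathrm{Id}$, and all other distinct vertices have independent labels. Hence
\[
\operatorname{Cov}(R_V)\preceq\sum_{H\subset V}\sum_{u,v\in H}\epsilon^{2\operatorname{dist}_I(u,v)}\cdot\mathrm{Id}.
\]
The scalar on the right is at most $(1+\zeta)wn$ for $V=V_1$, by (A3). It is at most $\zeta^2n$ for $V=V_2$, by Lemma~\ref{lem-typical}(1). Now write
\[
\mathbf R=\big(R_{V_1}(\sigma,\sigma'),R_{V_1}(\tau,\tau')\big)+\big(R_{V_2}(\sigma,\sigma'),0\big)+\big(0,R_{V_2}(\tau,\tau')\big).
\]
By Lemma~\ref{lem-typical}(2) and (3), the law of each of these three terms under $\hat\nu_I^{\otimes2}$ is at most $C$ times its law under $\mu_I^{\otimes4}$. Under $\mu_I^{\otimes4}$ the two halves of the first term are independent, so its covariance is at most $(1+\zeta)wn\cdot\mathrm{Id}$. Minkowski's inequality and Lemma~\ref{lem-moment} give, for $i\le D$,
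\[
\int\|\mathbf R\|^{2i}d\hat\nu_I^{\otimes2}\le C\,i!\,\big(2(1+\zeta)n\big)^i\big(\sqrt{(1+\zeta)w}+2\zeta\big)^{2i}
\le C\,i!\,\big(2(1+\zeta)(1+3\zeta)^2wn\big)^i .
\]
Since $qn\to b$, \eqref{eq-parseval} and \eqref{eq-constants} yield $\sQ[L_i^2]\le C\epsilon_1^{-2i}$.

For arbitrary $i$, Hoeffding's inequality shows that under $\mu_I^{\otimes2}$ each coordinate of $R_{[n]}$ is sub-Gaussian with variance proxy $O(\sum_H|H|^2)=O(n)$. By Lemma~\ref{lem-typical}(2), the last integral in \eqref{eq-parseval} is at most $i!\,(Cn)^i$. Hence $\sQ[L_i^2]\le C^{i+1}$.
\end{proof}

\subsection{Amplification by finite differences}

The next proposition trades power for a much larger gain in the false alarm probability. Its constant $5$ does not depend on $L$.

\begin{proposition}\label{prop-amplify}
For every constant $L\ge1$ there is an explicit list of $O(n)$ tests $\phi$ on triples, each with an associated integer $r=\Theta(n^{\gamma_1})$. Each test runs in time $e^{O(r)}$, making calls to $f$, and rejects unless $I$ is admissible. For large $n$, at least one of them satisfies
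\begin{equation}\label{eq-lopsided}
\sP_{\epsilon_1}[\phi]\ge e^{-5r}\qquad\text{and}\qquad\sQ[\phi]\le e^{-Lr}.
\end{equation}
\end{proposition}

\begin{proof}
Put $\kappa=\log(\epsilon_1/\epsilon)$ and $\delta=e^{-L}/64$. For $u\ge0$, consider the random operation that, independently with probability $1-e^{-u}$, replaces each entry of $X$ and $Y$ outside $I$ by a fresh $\operatorname{Ber}(b/n)$ variable. Let $T_u$ be its Markov operator. It multiplies a basis product of degree $i$ by $e^{-ui}$, and the operation maps $\sP_t$ to $\sP_{te^{-u}}$. Define
\[
\Phi(u)=\sP_{\epsilon e^{-u}}[\bar f]=\sP_{\epsilon_1}[T_{u+\kappa}\bar f].
\]
For an integer $r\ge1$ let $h=\delta\kappa/r$, and put
\[
\nabla_r\Phi(u)=\sum_{m=0}^r(-1)^m\binom rm\Phi(u+mh),\qquad g_{r,u}=(1-T_h)^r\,T_{u+\kappa}\bar f .
\]
Then $\nabla_r\Phi(u)=\sP_{\epsilon_1}[g_{r,u}]$ and $|g_{r,u}|\le2^r$. Since $x^re^{-x/2}\le r^r$ for $x\ge0$,
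\begin{equation}\label{eq-multiplier}
(1-e^{-hi})^re^{-(u+\kappa)i}\le(\delta\kappa i/r)^re^{-\kappa i}\le\delta^re^{-\kappa i/2}\qquad(i\ge0).
\end{equation}
In particular $\|g_{r,u}\|_{\sQ}\le\delta^r$.

\medskip\noindent\textbf{A large difference gives a test.}
By sampling each of its $r+1$ terms, we can estimate $g_{r,u}(I,X,Y)$ within $\frac18 32^{-r}$, with failure probability $e^{-n}$, in time $e^{O(r)}\operatorname{poly}(n)$. Let $\phi_{r,u}$ accept if $I$ is admissible and the estimate has absolute value at least $\frac38 32^{-r}$. For $r=\Theta(n^{\gamma_1})$, Chebyshev's inequality gives
\[
\sQ[\phi_{r,u}]\le16(32\delta)^{2r}+e^{-n}\le e^{-Lr}.
\]
If $|\nabla_r\Phi(u)|\ge32^{-r}$, then $|g_{r,u}|\ge\frac12 32^{-r}$ on a set of $\sP_{\epsilon_1}$-measure at least $\frac12 64^{-r}$. In that case $\phi_{r,u}$ satisfies \eqref{eq-lopsided}.

\medskip\noindent\textbf{Some difference is large.}
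Write $\Phi=\Phi_{\le}+\Psi$, where $\Phi_\le(u)=\sum_{i\le D}F_i\epsilon^ie^{-ui}$. By the second bound in Proposition~\ref{prop-low-degree}, there is a constant integer $J\ge1$ such that
\begin{equation}\label{eq-start}
|\Psi(u)|\le C2^{-D}\qquad\text{for all }u\ge J\delta\kappa .
\end{equation}
Let $r_0$ be the largest power of $3$ not exceeding $n^{\gamma_1}$, and let $r_j=3^{-j}r_0$. Call $u\ge0$ a \emph{grid point} if it is a multiple of $\delta\kappa/r_0$. Our list consists of the tests $\phi_{r_j,u}$ with $0\le j<J$ and grid points $u\le(J+1)\delta\kappa$.

Suppose that $|\nabla_r\Phi(u)|<32^{-r}$ for every $(r,u)$ in the list. The first bound in Proposition~\ref{prop-low-degree} and \eqref{eq-multiplier} give $|\nabla_r\Phi_\le(u)|\le C\delta^r$. Hence $|\nabla_r\Psi(u)|\le2\cdot32^{-r}$ for every $(r,u)$ in the list. We show by induction on $j=0,\dots,J$ that
\begin{equation}\label{eq-induction}
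|\Psi(u)|\le64^{-r_j}\qquad\text{for all grid points }u\ge(J-j)\delta\kappa .
\end{equation}
The case $j=0$ follows from \eqref{eq-start}, because $r_0=o(D)$.

Assume \eqref{eq-induction} for some $j<J$, and put $r=r_j$ and $h=\delta\kappa/r$. Let $U(z)=\sum_{m<r}\binom{r+m-1}mz^m$ be the truncated power series of $(1-z)^{-r}$. Then
\[
1=(1-z)^rU(z)+z^rV(z)
\]
for a polynomial $V$. The coefficients $U_m$ sum to $\binom{2r-1}{r}\le4^r$, so the coefficients of $V$ satisfy $\sum_m|V_m|\le2\cdot8^r$. Substituting the shift by $h$ for $z$ gives
\[
\Psi(u)=\sum_{m<r}U_m\nabla_r\Psi(u+mh)+\sum_mV_m\Psi(u+\delta\kappa+mh).
\]
For a grid point $u$ with $(J-j-1)\delta\kappa\le u<(J-j)\delta\kappa$, it follows that
\[
|\Psi(u)|\le4^r\cdot2\cdot32^{-r}+2\cdot8^r\cdot64^{-r}\le4^{-r}=64^{-r_{j+1}} .
\]
This completes the induction.

Taking $j=J$ gives $\Psi(0)=o(1)$. By Proposition~\ref{prop-low-degree} and \eqref{eq-null-small} we also have $|\Phi_\le(0)|\le C\|\bar f\|_{\sQ}=o(1)$. Hence $\sP_\epsilon[\bar f]=\Phi(0)=o(1)$, which contradicts \eqref{eq-planted-large}.
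\end{proof}

\subsection{Boosting tests for one graph}

From now on, the \emph{target problem} is to strongly distinguish $\mathcal S(N,\frac dN;k,\epsilon')$ from $\mathcal G(N,\frac dN)$. Let $\sS_1$ be the law of $(I,X)$ with $I\sim p_1$, $\sigma\sim\nu_I$ and $X\sim\sG_I(\sigma,\epsilon_1)$. Let $\sS_0$ be the law of $(I,X)$ with $I\sim p_0$ and $X\sim\sG_I$.

\begin{lemma}\label{lem-boost}
There is a constant $K\ge1$ such that the following hold.
\begin{enumerate}
\item[(1)] Let $\log n\le x\le n^\gamma$, and let $g$ be a test with $\sS_1[g]\ge e^{-x}$ and $\sS_0[g]\le e^{-Kx}$. Then the target problem can be solved in time $e^{O(x)}$, given $x$ and calls to $g$.
\item[(2)] Let $g$ be a test whose acceptance probability is bounded away from $0$ under $\mathcal G(n,\frac dn)$ and tends to $0$ under $\mathcal S(n,\frac dn;k,\epsilon)$. Then one of $n$ explicit polynomial-time tests that call $g$ solves the target problem.
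\end{enumerate}
\end{lemma}

The proof uses reverse hypercontractivity to enlarge small probabilities, as in \cite{LvHV19}. On a finite product probability space, let $T$ be the operator that keeps each coordinate independently with probability $\rho$ and otherwise resamples it. By \cite[Corollary~1.11]{MOS13}, for nonnegative $g$,
\begin{equation}\label{eq-MOS}
\|Tg\|_{p'}\ge\|g\|_p\qquad\text{whenever }p'<p<1\text{ and }\rho\le\tfrac{1-p}{1-p'} .
\end{equation}

\begin{proof}
\textbf{An edge channel.}
Consider one or two edge symbols $o$ with prescribed probabilities $m_\omega(o)=\frac{c_o}n(1+t_o\omega)$, and a blank symbol carrying the remaining mass. Suppose that $c_o>0$, that $\sum_oc_o\to d$, and that $0\le t_o\le\epsilon_1+O(1/n)$. Define a channel $W$ from $\{0,1\}$ to the symbols by
\[
W(o\mid0)=\frac{c_o}n\Big(1-\frac{t_o}{\epsilon'}\Big),\qquad W(o\mid1)=W(o\mid0)+\frac{c_ot_oN}{d\epsilon'n},
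\]
with the remaining mass on the blank. That mass is bounded away from $0$, because $\epsilon_1<\vartheta\epsilon'$. For $\omega\in\{-1,0,k-1\}$, the channel maps $\operatorname{Ber}(\frac dN(1+\epsilon'\omega))$ to $m_\omega$. Moreover, for some constant $\beta\in(0,\frac12)$ we have $W(\cdot\mid z)\ge2\beta m_\omega$ for all $z$ and $\omega$.

Condition on the labels of the input graph $G$ (in the \ER{} case take $\omega\equiv0$), and apply $W$ independently to all pairs in a fixed set of $n$ vertices. Let $g$ be a test on the output, with mean $\bar g$, and let $h(G)$ be its acceptance probability given $G$. We claim that
\begin{equation}\label{eq-reverse}
\Pr\big(h(G)\le\eta\big)\le\eta^\beta/\bar g\qquad(\eta>0).
\end{equation}
Indeed, $W=2\beta m_\omega+(1-2\beta)W'$ for a channel $W'$ that also maps the input law to $m_\omega$. So $h(G)=\Eb[Tg(G')\mid G]$, where $G'$ is the output of $W'$ and $\rho=1-2\beta$. Jensen's inequality and \eqref{eq-MOS} with $p=\beta$, $p'=-\beta$ give $\Eb h^{-\beta}\le(\Eb g^\beta)^{-1}\le1/\bar g$. Markov's inequality yields \eqref{eq-reverse}.

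\medskip\noindent\textbf{Proof of (1).}
Under $\sS_1$, given the labels, a pair lies in $I$ with probability $\frac cn(1+\epsilon\omega)$ and in $X$ with probability $\frac bn(1+\epsilon_1\omega)(1-\frac cn(1+\epsilon\omega))$. Since $\omega^2=(k-2)\omega+k-1$, the latter has the form $m_\omega(o)$ with
\[
c_o=b\big(1-\tfrac cn(1+(k-1)\epsilon\epsilon_1)\big),\qquad t_o=\epsilon_1+O(1/n).
\]
We use the corresponding channel. On \ER{} input, its symbol probabilities exceed those of $\sS_0$ only for the blank, and there by $O(n^{-2})$. So the output law is then at most $C\sS_0$.

By relabeling its input at random, we may assume that $g$ is invariant under vertex permutations. A \emph{trial} keeps each input vertex independently with probability $n/N$. If exactly $n$ vertices are kept, it applies the channel to them and runs $g$. Otherwise it rejects. On \ER{} input a trial accepts with probability at most $Ce^{-Kx}$.

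Now consider block model input. There are at most $(n+1)^k$ vectors of community sizes on $n$ vertices. So some vector $(n_1,\dots,n_k)$ has probability at least $e^{-3kx}$ under $\sS_1$, and conditionally on it $g$ has mean at least $e^{-3kx}$. Hoeffding's inequality forces $|n_j-n/k|\le C\sqrt{nx}$. With high probability the community sizes $N_j$ of the input satisfy $|N_j-N/k|\le\sqrt{nx}$, and we fix such a labeling. By Stirling's formula, the kept set has community sizes $(n_1,\dots,n_k)$ with probability
\[
\prod_{j=1}^k\Pr\big(\operatorname{Bin}(N_j,n/N)=n_j\big)\ge e^{-Cx}.
\]
For each such set, \eqref{eq-reverse} shows that $h(G)\ge e^{-4kx/\beta}$ except with probability $e^{-kx}$. By Markov's inequality, with high probability this holds for at least half of these sets. A trial then accepts with probability at least $e^{-C_1x}$ given $G$, for a constant $C_1$. Run $\lceil e^{(C_1+1)x}\rceil$ independent trials, and answer ``block model'' if one of them accepts. With $K=C_1+2$, both errors tend to $0$.

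\medskip\noindent\textbf{Proof of (2).}
Here a trial applies the channel with one edge symbol, $(c_o,t_o)=(d,\epsilon)$, to the first $n$ vertices and runs $g$. For $j\le n$, the $j$-th test runs $j$ trials and answers ``\ER'' if one of them accepts. Its error on \ER{} input tends to $0$ as $j\to\infty$, uniformly in $n$, by \eqref{eq-reverse}. Its error on block model input is at most $j\cdot o(1)$. So the test succeeds if $j\to\infty$ slowly enough.
\end{proof}

\subsection{Decoupling the two graphs}\label{sec-finish}

Otter's constant enters only through the next lemma. It is Feng's theorem \cite{Feng25} in the form of contiguity, and Appendix~\ref{app-4} adapts that proof.

\begin{lemma}\label{lem-ER}
If $\lambda s^2<1$ and $s\le\sqrt\alpha$, then $\Pb_n^0$ is contiguous to $\Qb_n$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm-reduction}]
We construct $O(N)$ candidate tests for the target problem, each running in time $\exp(O(N^{\gamma_1}))$. Both hypotheses can be sampled efficiently. The algorithm estimates the error of every candidate on $N$ samples from each hypothesis, and then uses the best candidate. It thus suffices to show that every subsequence has a further subsequence along which the smallest error among the candidates tends to $0$.

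\medskip\noindent\textbf{The case $\mathbb M_n=\Pb_n^0$.}
Apply Proposition~\ref{prop-amplify} with $L=12K^2$. For each $\phi$ in the list define two tests, both of which reject if $I$ is not admissible.
\begin{itemize}
\item $g_1(I,X)$ draws $\tau\sim\nu_I$ by Lemma~\ref{lem-posterior}, rejecting if the sampler fails. It then draws $Y\sim\sG_I(\tau,\epsilon_1)$ and runs $\phi(I,X,Y)$.
\item $g_2(I,Y)$ draws $X\sim\sG_I$ and runs $\phi(I,X,Y)$.
\end{itemize}
As candidates we take the tests of Lemma~\ref{lem-boost}(1) for $g_1$ with $x=11r$, and for $g_2$ with $x=12Kr$.

Let $\phi$ satisfy \eqref{eq-lopsided}. For censuses $z,z'$, let $\phi_I(z,z')\in[0,1]$ be the mean of $\phi$ when $X\sim\sG_I(\sigma,\epsilon_1)$ and $Y\sim\sG_I(\tau,\epsilon_1)$, where $\sigma,\tau$ are independent and uniform with censuses $z,z'$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem-census},
\begin{align*}
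e^{-10r}\le\sP_{\epsilon_1}[\phi]^2&\le\sum_Ip_1(I)\Big(\sum_z\nu_I(z)\phi_I(z,z)\Big)^2\\
&\le e^{n^{\gamma_0}}\sum_Ip_1(I)\sum_{z,z'}\nu_I(z)\nu_I(z')\phi_I(z,z')\le2e^{n^{\gamma_0}}\,\sS_1[g_1].
\end{align*}
Since $n^{\gamma_0}=o(r)$, and since $p_0(I)\le Cp_1(I)$ for admissible $I$, we obtain
\[
\sS_1[g_1]\ge e^{-11r},\qquad \sS_0[g_1]\le C\,\sS_1[g_2],\qquad \sS_0[g_2]=\sQ[\phi]\le e^{-12K^2r}.
\]
If $\sS_0[g_1]\le e^{-11Kr}$, then Lemma~\ref{lem-boost}(1) applies to $g_1$. Otherwise $\sS_1[g_2]\ge e^{-12Kr}$, and it applies to $g_2$.

\medskip\noindent\textbf{The case $\mathbb M_n=\Qb_n$.}
By Lemma~\ref{lem-ER} we have $\Pb_n^0[f]\to0$, so the first case applies.

\medskip\noindent\textbf{The case $\mathbb M_n=\widetilde\Qb_n$.}
Let $\mathbb H_n=\mathcal S(n,\frac dn;k,\epsilon)\otimes\mathcal G(n,\frac dn)$. Let $g_3(A)$ run $f(A,B)$ with a fresh $B\sim\mathcal G(n,\frac dn)$, and let $g_4(B)$ run $f(A,B)$ with a fresh $A\sim\mathcal S(n,\frac dn;k,\epsilon)$. Add to the candidates the tests of Lemma~\ref{lem-boost}(2) for $g_3$ and $g_4$. Pass to a subsequence along which $\Qb_n[f]$ and $\mathbb H_n[f]$ converge. If $\Qb_n[f]\to0$, the second case applies. Otherwise Lemma~\ref{lem-boost}(2) applies to $g_3$ if $\mathbb H_n[f]\to0$, and to $g_4$ if not.
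\end{proof}

\appendix

\section{Supplementary proofs in Section~\ref{sec-framework}}\label{app-2}

\begin{proof}[Proof of Lemma~\ref{lem-open}]
Consider the multigraph $G$ in which, given a uniform labeling, the multiplicities $G_e$ are independent Poisson variables with means $\frac un(1+t\omega_e)$. Its likelihood ratio with respect to the case $t=0$ is
\[
\Lambda(G)=\Eb_\sigma\prod_e(1+t\omega_e)^{G_e}e^{-ut\omega_e/n}.
\]
Let $\mathcal K(u,t)=\Eb\log\Lambda$ be the relative entropy. Adding a copy of $e$ multiplies $\Lambda$ by $1+x_e$, where $x_e=t\,\Eb[\omega_e\mid G]\in[-t,k]$. Also $\partial_u\log\Lambda=-\frac1n\sum_ex_e$ and $\Eb[\partial_t\log\Lambda]=0$. Differentiating in the Poisson means therefore gives
\[
\partial_u\mathcal K=\frac1n\sum_e\Eb\big[(1+x_e)\log(1+x_e)-x_e\big],\qquad
\partial_t\mathcal K=\frac u{tn}\sum_e\Eb\big[x_e\log(1+x_e)\big].
\]
Both expressions in brackets are comparable to $x_e^2$. Hence $\partial_t\mathcal K\le C\partial_u\mathcal K$ on compact subsets of $(0,\infty)\times(0,1)$, uniformly in $n$. Fix $d'\in(d,d_*(k,\epsilon))$. For small $\eta>0$, the values $d''=d'-C\eta>d$ and $\epsilon'=\epsilon+\eta$ satisfy $\mathcal K(d'',\epsilon')\le\mathcal K(d',\epsilon)$.

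The simple graph underlying $G$ is within $o(1)$ of $\mathcal S(n,\frac un;k,t)$ in total variation, by the Hellinger estimate used for \eqref{eq-null-small}. Let $\Lambda'$ be the likelihood ratio of $\mathcal S(n,\frac un;k,t)$ to $\mathcal G(n,\frac un)$, evaluated at this simple graph. Comparing the two products for each $\sigma$ shows that
\[
|\log\Lambda-\log\Lambda'|\le C\Big(1+\frac1n\sum_eG_e+\sum_e(G_e-1)_+\Big),
\]
which is bounded in probability. At $(d',\epsilon)$, (D1) shows that $\log\Lambda'$ is bounded in probability. As $|\log\Lambda|\le C(n+\sum_eG_e)$, we get $\mathcal K(d',\epsilon)=o(n)$, and so $\mathcal K(d'',\epsilon')=o(n)$. Since $\Eb(\log\Lambda)_-\le1$, it follows that at $(d'',\epsilon')$ both $\log\Lambda$ and $\log\Lambda'$ are $o(n)$ in probability. Thus events of \ER{} probability $e^{-\Omega(n)}$ have block model probability $o(1)$. By (D2), $d<d''\le d_*(k,\epsilon')$.
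\end{proof}

\section{Supplementary proofs in Section~\ref{sec-reduction}}\label{app-4}

\begin{proof}[Proof of Lemma~\ref{lem-admissible}]
Put $c'=(1+c)/2<1$. With high probability the labeling is such that every vertex has conditional expected degree at most $c'$. Fix such a labeling for the proof of (A1) and (A2).

A vertex in a component with a cycle is the start of a path whose last vertex is joined by a further edge to an earlier one. The expected number of such paths is at most $n\sum_jc'^j\cdot jkc/n=O(1)$. Markov's inequality gives (A1).

Explore the component of a vertex, one vertex at a time. The number of new vertices found in a step has conditional moment generating function at most $\exp(c'(e^\theta-1))$. If the component has more than $m$ vertices, then the first $m$ steps find at least $m$ new ones. Taking $e^\theta=1/c'$ bounds the probability of this by $e^{-2\xi m}$, where $2\xi=c'-1-\log c'>0$. So the sum in (A2) has mean $O(n)$, and Markov's inequality gives (A2).

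For (A3), let $Z_j$ be the number of oriented paths with $j$ edges, with $Z_0=n$. Averaging over the labels gives $\Eb Z_j\le nc^j$, with asymptotic equality for fixed $j$. Disjoint paths appear independently, so $\operatorname{Var}Z_j=O_j(n)$. Hence $\frac1n\sum_j\epsilon^{2j}Z_j\to w$ in probability, and $\sum_j\epsilon^{2j}Z_j$ dominates the sum in (A3).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-posterior}]
By Bayes' formula,
\[
\frac{p_1(I)}{p_0(I)}\,\nu_I(\sigma)=k^{-n}\prod_{e\in I}(1+\epsilon\omega_e(\sigma))\prod_{e\notin I}\Big(1-\frac{c\epsilon\,\omega_e(\sigma)}{n-c}\Big)=:\mu_I(\sigma)\,\psi(\sigma).
\]
Let $S=\sum_uy(\sigma_u)$, so that $\sum_e\omega_e(\sigma)=\frac12\|S\|^2+O(n)$. By (A1), $I$ has $O(n)$ edges, of which at most $M^2$ lie outside tree components. Therefore
\[
\log\psi(\sigma)=-\frac{c\epsilon}{2n}\|S\|^2+O(1).
\]
So $\psi\le C$. Moreover $\mu_I[\|S\|^2]\le k\sum_H|H|^2=O(n)$, so $\mu_I[\psi]\ge1/C$ by Jensen's inequality. Since $p_1(I)/p_0(I)=\mu_I[\psi]$, the two estimates follow. For the sampler, make up to $n$ attempts at rejection sampling from $\mu_I$ with acceptance probability $\psi/C$.
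\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-census}]
Let $\ell=\lfloor\log n/(2\log 4k)\rfloor$. There are at most $4^m$ unlabeled trees on $m$ vertices, so there are at most $2\sqrt n$ colored representatives with at most $\ell$ vertices. Their counts take at most $(n+1)^{2\sqrt n}$ values. By (A1) and (A2), the other components contain $O(1+ne^{-\xi\ell/2})$ vertices in total, and each has $k$ possible labels. So any $\gamma_0>\max\{\frac12,1-\frac{\xi}{4\log4k}\}$ will do.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-typical}]
Let $\ell$ and $\eta\in(0,1)$ be constants. Let $\mathcal T$ be the set of types of tree components of $I$ with at most $\ell$ vertices, and let $N_T\ge1$ be the number of components of type $T\in\mathcal T$. For each $T\in\mathcal T$, put $N_T-\lceil\eta N_T\rceil$ of these components in $V_1$. Put all other components of $I$ in $V_2$. By (A2), Item (1) holds if $\ell$ is large and $\eta$ is small. Item (2) follows from Lemma~\ref{lem-posterior}, since before the restriction $\sigma$ and $\tau$ both have law $\nu_I$.

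Let $z=(z_T)_{T\in\mathcal T}$ be the part of the census that concerns $\mathcal T$. Under $\mu_I$ the $z_T$ are independent, and $z_T$ is multinomial with $N_T$ trials and $k^{|T|}$ cells of fixed positive probabilities. Put
\[
\Delta=\prod_{T\in\mathcal T}N_T^{-(k^{|T|}-1)/2}.
\]
By Chebyshev's inequality, for every $\eta'>0$ the vector $z$ lies with probability at least $1-\eta'$ in a set of $O_{\eta'}(1/\Delta)$ points. Call a census typical if $\mu_I(z)\ge\Delta/C_2$. As $\nu_I\le C\mu_I$, a large enough constant $C_2$ gives the typical censuses $\nu_I$-probability at least $1-a/4$.

A multinomial vector with $m$ trials and $j$ cells of fixed positive probabilities has all atoms $O(m^{-(j-1)/2})$. Applying this to the components placed in $V_2$ gives $\mu_I(z\mid\sigma_{V_1})\le C\Delta$. By Bayes' formula, $\mu_I(\sigma_{V_1}\mid z)\le C\mu_I(\sigma_{V_1})$ for typical $z$. Finally, replacing $\nu_I$ by $\mu_I$ in the definition of $\hat\nu_I$ costs a factor $C$. After this replacement, $\sigma_{V_1}$ and $\tau_{V_1}$ are independent given $z$, each with law $\mu_I(\cdot\mid z)$. Item (3) follows.
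\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-moment}]
Let $\theta=\sqrt{2i/(vn)}$, which is $o(1/\log n)$ uniformly in $i\le D$. A bounded centered variable $U$ satisfies $\Eb e^U\le\exp(\frac12e^{\|U\|_\infty}\Eb U^2)$. So for every unit vector $u$ we have $\Eb e^{\pm\theta\langle u,Z\rangle}\le e^{(1+o(1))i}$. Using $x^{2i}\le(\frac{2i}{e\theta})^{2i}(e^{\theta x}+e^{-\theta x})$ and $(i/e)^i\le i!$, we obtain
\[
\Eb\langle u,Z\rangle^{2i}\le2\,i!\,\big((2+o(1))vn\big)^i .
\]
Sum this over a fixed finite set of unit vectors, chosen so that $\|x\|^2\le(1+\zeta/2)\max_u\langle u,x\rangle^2$ for all $x$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-ER}]
The likelihood ratio is $\Lambda=\Eb_\pi\prod_e\ell(A_e,B_{\pi(e)})$, where $\ell$ is the likelihood ratio of one correlated pair of entries. By symmetry we may assume that the hidden permutation is the identity. Let $\mathcal E$ be the event that $I=A\cap B$ satisfies (A1). The proof of Lemma~\ref{lem-admissible} gives $\Pb_n^0(\mathcal E^c)=O(1/M)+o(1)$.

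Fix $\pi$, and let $O$ be an orbit of $\pi$ on pairs, of length $m$. By \cite[Proposition~1]{WXY23}, the product $\prod_{e\in O}\ell(A_e,B_{\pi(e)})$ has mean $1+\varrho^{2m}$, where $\varrho=s\frac{n-\lambda}{n-\lambda s}\le s$. Since $\ell(1,1)=n/\lambda$, the event $O\subset I$ contributes exactly $s^{2m}$ to this mean. Its complement therefore contributes at most $1$. Different orbits are independent. On $\mathcal E$, the union $J$ of the orbits contained in $I$ is $\pi$-invariant and satisfies (A1). Writing $e(J)$ for its number of edges, we get
\[
\Pb^0_n[\Lambda\mathbf 1_{\mathcal E}]\le\sum_{J\text{ satisfying (A1)}}s^{2e(J)}\Pr_\pi\big(\pi(J)=J\big)\le C_M\prod_T\big(1-s^{2e(T)}\big)^{-1},
\]
where $T$ runs over unlabeled trees with at least one edge. The last step uses that the probabilities $\Pr_\pi(\pi(J)=J)$ sum to $1$ over each isomorphism class. There are $O(\alpha^{-m}m^{-5/2})$ unlabeled trees with $m$ edges \cite{Otter48}, so the product converges for $s^2\le\alpha$. Hence, for every event $\mathcal A_n$ and every $R>0$,
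\[
\Pb_n^0(\mathcal A_n)\le\Pb^0_n(\mathcal E^c)+O_M(1/R)+R\,\Qb_n(\mathcal A_n).
\]
If $\Qb_n(\mathcal A_n)\to0$, let $n\to\infty$, then $R\to\infty$, and then $M\to\infty$.
\end{proof}

\end{document}
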